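\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\bk}{\bar\kappa}
\newcommand{\eqdef}{\stackrel{\rm def}{=}}
\newcommand{\avein}{\frac1n\sum_{i=1}^n}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Stochastic Newton and Cubic Newton Methods\\ with Global Rates from Sampling Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton's method can diverge on smooth strongly convex problems unless it is damped or regularized. We show that random sampling can take the place of these safeguards. The stochastic Newton method (SN) of Kovalev, Mishchenko and Richt\'arik has no stepsize, line search or regularizer. We prove that it converges linearly from every starting point once the number of functions satisfies $n\ge 1000\kappa^2$, where $\kappa$ is the condition number in the best choice of coordinates. This threshold is sharp up to a logarithm: for $n\lesssim\kappa^2/\log\kappa$ the error can grow exponentially over any prescribed horizon. Sampling with replacement is essential. For every $n$ there is a planar problem with $\kappa=\cO(1)$ on which the cyclic and reshuffled versions diverge. We also show that stochastic cubic Newton (SCN) converges globally with polynomially less regularization than deterministic cubic Newton needs.
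\end{abstract}

\section{Introduction}

Training a model on $n$ examples leads to the finite-sum problem
\begin{equation}\label{eq:pb}
\min_{x\in\R^d}\Bigl[f(x)\eqdef\avein f_i(x)\Bigr].
\end{equation}
One way to solve it is to store a simple model of each $f_i$, move to the minimizer of the average model, and rebuild one randomly chosen model at the new point. First-order models give MISO and Finito~\cite{miso,finito}. These methods do not need their models to lie above the functions. Under the ``big data'' condition $n\ge2\kappa$, where $\kappa$ is the condition number, they converge with far less curvature in the models than a full-batch method would require; see also~\cite{qian}.

Second-order Taylor models give the stochastic Newton method (SN) of Kovalev, Mishchenko and Richt\'arik~\cite{kmr}. It is affine invariant, has nothing to tune, and evaluates one gradient and one Hessian per iteration. They proved a local linear rate that does not depend on $\kappa$, and their paper leaves three questions. First, it names a global linear rate as the goal, but its guarantee requires a start near the solution. Second, it argues for random sampling over the cyclic order of~\cite{nim,iqn}, yet the cyclic method is locally superlinear and was faster in their experiments. Third, it reports that the cubically regularized variant (SCN) works with much less regularization than its theory requires.

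Existing global results change the method. Those of~\cite{nim,gop} introduce a stepsize. The analysis in~\cite{snr} treats a relaxed version of SN and assumes star-convexity of an auxiliary function. The one in~\cite{shom} regularizes enough to make the models upper bounds. The methods of~\cite{tk,zclz} have near-optimal oracle complexity, which they obtain from regularization and acceleration. Some change may seem unavoidable, since SN with a full batch is the undamped Newton method.

{\em We show that no change is needed when $n$ is large, and we determine how large, up to a logarithm.} The second-order big data condition is $n\gtrsim\kappa^2$, and the first-order condition $n\gtrsim\kappa$ is insufficient (Theorems~\ref{th:global} and~\ref{th:tree}). If each pass visits every function exactly once, then no value of $n$ suffices (Theorem~\ref{th:orders}). Sampling also stabilizes both SN and SCN when the Hessians are Lipschitz but unbounded (Theorems~\ref{th:basin} and~\ref{th:cubic}). These results concern when Newton's method needs a safeguard; they do not improve the oracle complexity bounds of~\cite{tk,zclz}.

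\subsection{Basic definitions and notation}

All functions are twice continuously differentiable, and $x^\star$ is a minimizer of $f$. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|x\|_A^2\eqdef\ip{Ax}{x}$, and $D_\phi(x,w)\eqdef\phi(x)-\phi(w)-\ip{\nabla\phi(w)}{x-w}$.

\begin{definition}[Conditioning]\label{df:cond}
Let $1\le\bk\le\kappa$. Problem~\eqref{eq:pb} is $(\kappa,\bk)$-conditioned if there are $\mu>0$ and symmetric matrices $L_i$ such that, for all $x$ and $i$,
\[
\mu I\preceq\nabla^2f_i(x)\preceq L_i\preceq\kappa\mu I,\qquad \avein L_i\preceq\bk\mu I .
\]
\end{definition}
For $\mu$-strongly convex and $L$-smooth functions one can take $\kappa=\bk=L/\mu$. The number $\bk$ is much smaller when different functions are curved in different directions.

\begin{definition}[Lipschitz Hessian]
The Hessian of $\phi$ is $H$-Lipschitz if $\|\nabla^2\phi(x)-\nabla^2\phi(y)\|\le H\|x-y\|$ for all $x,y$.
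\end{definition}
In that case the quadratic Taylor model at $w$ has, at $x$, a value error of at most $\frac H6\|x-w\|^3$ and a gradient error of at most $\frac H2\|x-w\|^2$~\cite{np}.

\section{Stochastic Newton method}

Given stored points $w_1^k,\dots,w_n^k$, define
\[
\phi_i^k(x)\eqdef f_i(w_i^k)+\ip{\nabla f_i(w_i^k)}{x-w_i^k}+\tfrac12\|x-w_i^k\|^2_{A_i^k},\qquad A_i^k\eqdef\nabla^2f_i(w_i^k).
\]
Algorithm~\ref{alg:sn} is the method of~\cite{kmr}, without modification.

\begin{algorithm}[h]
\caption{Stochastic Newton (SN)~\cite{kmr}}\label{alg:sn}
\begin{algorithmic}
\State \textbf{Input:} points $w_1^0,\dots,w_n^0$ and batch size $\tau$
\For{$k=0,1,2,\dots$}
\State $x^{k+1}=\arg\min_x\avein\phi_i^k(x)$
\State Draw a uniformly random $\tau$-element set $S^k\subseteq\{1,\dots,n\}$, independently of the past
\State Set $w_i^{k+1}=x^{k+1}$ for $i\in S^k$, and $w_i^{k+1}=w_i^k$ otherwise
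\EndFor
\end{algorithmic}
\end{algorithm}

Our starting point is a different way of writing the update. Let $r_i\eqdef\nabla f_i(x^{k+1})-\nabla\phi_i^k(x^{k+1})$. Since $x^{k+1}$ minimizes the average model,
\begin{equation}\label{eq:hidden}
x^{k+2}=x^{k+1}-\frac1n\Bigl[\avein A_i^{k+1}\Bigr]^{-1}\sum_{i\in S^k}r_i,
\qquad \avein r_i=\nabla f(x^{k+1}).
\end{equation}
So SN has an implicit stepsize $\tau/n$ and an unbiased gradient estimate, similar to the Taylor control variates of~\cite{tracking}. Its only bias comes from the dependence of the preconditioner on the sample.

\subsection{Global convergence analysis}

The models are neither upper nor lower bounds, and the metric changes at every step. We handle both difficulties with the Lyapunov function
\[
\Psi^k\eqdef9\bigl(f(x^{k+1})-f(x^\star)\bigr)+\avein\Bigl[D_{f_i}(x^{k+1},w_i^k)+\tfrac12\|x^{k+1}-w_i^k\|^2_{A_i^k}\Bigr].
\]
Let $\cW^k\eqdef\avein\|w_i^k-x^\star\|^2$, and let $\E_k$ denote expectation over $S^k$ given the past.

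\begin{theorem}\label{th:global}
Let problem~\eqref{eq:pb} be $(\kappa,\bk)$-conditioned and let
\begin{equation}\label{eq:big}
n\ge500\,\kappa(\bk+\tau).
\end{equation}
Then, for arbitrary starting points, Algorithm~\ref{alg:sn} satisfies
\[
\E_k[\Psi^{k+1}]\le\Bigl(1-\frac{\tau}{5n\bk}\Bigr)\Psi^k,
\qquad
\E[\cW^k]\le11\kappa^3\Bigl(1-\frac{\tau}{5n\bk}\Bigr)^k\cW^0 .
\]
The same holds if each model of $f_i$ is built with an arbitrary matrix between $\mu I$ and $L_i$, chosen from the past, in place of the Hessian.
\end{theorem}

By affine invariance, $\kappa$ and $\bk$ may be measured in any coordinates, and the method does not need to know which. Appendix~\ref{sec:glm} uses this to obtain a global rate for generalized linear models that is independent of the conditioning of the data. If the Hessians are also $H$-Lipschitz, the rate $1-\frac{3\tau}{4n}$ of~\cite{kmr} takes over once all stored points are within $\mu/H$ of $x^\star$. The last sentence of the theorem covers randomized incremental quasi-Newton methods with unit steps and clipped eigenvalues.

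\subsection{Lower bounds}

The product $\kappa\bk$ in~\eqref{eq:big} is necessary up to a logarithm.

\begin{theorem}\label{th:tree}
There are absolute constants $c,C>0$ with the following property. Let $\kappa\ge\bk\ge C$, let $N\ge1$, and let
\[
C\le n\le c\,\kappa\bk/\log\bk,\qquad \ell\eqdef\lfloor n/32\rfloor .
\]
There is a $(\kappa,\bk)$-conditioned problem with Lipschitz Hessians, and a common starting point at distance $1$ from $x^\star$, for which Algorithm~\ref{alg:sn} with $\tau=1$ satisfies
\[
\Pr\bigl(\|x^{g\ell+1}-x^\star\|\ge2^{g-1}\bigr)\ge\bigl(1-e^{-c\sqrt n}\bigr)^{g+1}\qquad(g=1,\dots,N).
\]
In particular, $\E\|x^{g\ell+1}-x^\star\|^2\ge2^{g-3}$.
\end{theorem}

The instance, including its dimension and its Hessian Lipschitz constant, depends on $N$. The theorem rules out every bound on the expected squared error that tends to zero and depends only on $n,\kappa,\bk$ and $\cW^0$. The rate in Theorem~\ref{th:global} is also optimal up to a constant, and so is the term $\kappa\tau$ in~\eqref{eq:big} when $\bk=\kappa$.

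\begin{proposition}\label{pr:easy}
Let $\kappa\ge3$ and $N\ge1$. For all $n$ and $\tau$ there is a $(\kappa,\kappa)$-conditioned problem on $\R$ with $\cW^0=1$ and $\E[\cW^k]\ge(1-\frac{3\tau}{n\kappa})^{2k}$ for $k\le N$. If $n\le\kappa\tau/9$, there is one with $\cW^0=1$ and $\E[\cW^k]\ge4^k$ for $k\le N$.
\end{proposition}

In view of~\eqref{eq:hidden}, one might expect the implicit stepsize $1/n$ to stabilize the method under any reasonable order of updates. The next result shows that it does not.

\begin{theorem}\label{th:orders}
For every $n\ge1$ there is a $(4001,4001)$-conditioned problem on $\R^2$, with identical $C^\infty$ functions $f_i$, and a common starting point with the following property. If Algorithm~\ref{alg:sn} is run with $\tau=1$ along any concatenation of permutations of $\{1,\dots,n\}$, then
\[
\|x^k-x^\star\|\ge0.9\cdot3^{k/(2n)}\qquad\text{for all }k\ge1 .
\]
\end{theorem}

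This covers the cyclic order and every outcome of random reshuffling. Once $n$ exceeds an absolute constant, sampling with replacement converges on the same problem from every starting point, by Theorem~\ref{th:global}.

\subsection{Convergence without bounded Hessians}

Under the assumptions of~\cite{kmr}, $\kappa$ may be infinite. Their local theorem applies whenever $\|\nabla f(w^0)\|\le\mu^2/H$. With high probability, SN tolerates an initial gradient that is larger by a factor of order $n^{1/3}$.

\begin{theorem}\label{th:basin}
Let each $f_i$ be $\mu$-strongly convex with $H$-Lipschitz Hessian. Let $\tau=1$ and $w_i^0=w^0$ for all $i$, where $\|\nabla f(w^0)\|\le\gamma\mu^2/H$ and $\gamma\ge1$. Then $\cW^k\to0$ with probability at least $1-10^5\gamma^3/n$.
\end{theorem}

\section{Stochastic Newton method with cubic regularization}

The method SCN of~\cite{kmr} is Algorithm~\ref{alg:sn} with the update
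\[
x^{k+1}=\arg\min_x\avein\Bigl[\phi_i^k(x)+\frac M6\|x-w_i^k\|^3\Bigr].
\]
Its full-batch version~\cite{np} needs $M=\Omega(H)$. For example, take $f''(x)=2\max\{1-|x|,0\}$ and $f'(0)=0$, so that $H=2$. For every $0<M\le H/4$, cubic Newton cycles between $\pm(2M)^{-1/2}$. With batch size one, $M/H$ can tend to zero as $n$ grows.

\begin{theorem}\label{th:cubic}
There is an absolute constant $C$ such that the following holds. Let each $f_i$ be convex with $H$-Lipschitz Hessian, let $\tau=1$, and let $CHn^{-1/11}\le M\le H$. Define
\[
\cV^k\eqdef20\bigl(f(x^{k+1})-f(x^\star)\bigr)+\frac Mn\sum_{i=1}^n\|x^{k+1}-w_i^k\|^3 .
\]
Then, for arbitrary starting points, SCN satisfies
\[
\sum_{k=1}^\infty\E\|\nabla f(x^k)\|^{3/2}\le\frac{8nH^{3/2}}{M}\,\cV^0 .
\]
In particular, $\nabla f(x^k)\to0$ almost surely, and $x^k\to x^\star$ almost surely if $f$ is strongly convex.
\end{theorem}

This confirms the qualitative observation made in the experiments of~\cite{kmr}. We do not claim that the exponents in Theorems~\ref{th:basin} and~\ref{th:cubic} are optimal. In particular, we do not know whether $M$ of order $H/n$ suffices.

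\clearpage
\appendix
\part*{Supplementary Material}

\section{Proofs for Algorithm~\ref{alg:sn}}

\subsection{Three lemmas}

Fix an iteration and drop its index. The models $\phi_i$ have centers $w_i$ and matrices $A_i\succeq0$, with $A\eqdef\avein A_i\succ0$, and $x$ minimizes their average. If $i$ is drawn, its new model has center $x$ and matrix $B_i\succeq0$. A superscript $+$ refers to the next iteration. Put
\begin{gather*}
h_i=x-w_i,\quad r_i=\nabla f_i(x)-\nabla\phi_i(x),\quad g=\nabla f(x),\quad s=x^+-x,\quad p=\tau/n,\\
D=\avein D_{f_i}(x,w_i),\quad Q=\frac1{2n}\sum_{i=1}^n\|h_i\|_{A_i}^2,\quad Z=D+Q,\quad G=\|g\|_{A^{-1}}^2 .
\end{gather*}
The minimum value of the average model is $m=f(x)-D+Q$. Hence
\begin{equation}\label{eq:psi}
\Psi=9(f(x)-f(x^\star))+Z=10f(x)-9f(x^\star)-m+2Q .
\end{equation}

\begin{lemma}\label{lem:step}
Let the $f_i$ be convex, and let $1\le\bk\le\kappa$ satisfy~\eqref{eq:big}. Suppose that
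\begin{itemize}
\item[(a)] $\avein\|r_i\|^2_{A^{-1}}\le4\kappa Z$;
\item[(b)] there are matrices $C_i$ with $\pm(B_i-A_i)\preceq C_i\preceq\kappa A$ and $\avein C_i\preceq\bk A$;
\item[(c)] $D_f(x^+,x)\le\frac{\bk}2\|s\|_A^2$ for every outcome $S$.
\end{itemize}
Then $\E[\Psi^+]\le\Psi-p\,(G+Z/4)$.
\end{lemma}

\begin{proof}
Let $u=\avein A_ih_i$ and $v=\frac1n\sum_{i\in S}A_ih_i$. At $x$, the new average model has expected value $(1-p)m+pf(x)$. Minimizing this model, and expanding the squares in $Q^+$, we get
\[
\E[m^+]=m+p(D-Q)-\tfrac12\E\|s\|_{A^+}^2,\qquad
\E[Q^+]=(1-p)Q+\E\ip{u-v}{s}+\tfrac12\E\|s\|_{A^+}^2 .
\]
Set $y=10g+2u$. By~\eqref{eq:psi} and (c),
\begin{equation}\label{eq:drift}
\E[\Psi^+]-\Psi\le-pZ+\E\ip ys-2\E\ip vs+5\bk\,\E\|s\|_A^2+\tfrac32\E\|s\|_{A^+}^2 .
\end{equation}

\emph{Size of the step.} Let $\epsilon=1/500$, $U=G+4Z$, $\xi=\frac1n\sum_{i\in S}r_i$ and $C_S=\frac1n\sum_{i\in S}C_i$. By~\eqref{eq:hidden}, $A^+s=-\xi$ and $\E\xi=pg$. By (b) and~\eqref{eq:big},
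\[
\pm(A^+-A)\preceq C_S\preceq\epsilon A,\qquad \E[C_S]\preceq p\bk A .
\]
Two distinct indices both lie in $S$ with some probability $p_2\le p^2$. Therefore
\[
\E\|\xi\|_{A^{-1}}^2=p_2G+\frac{p-p_2}{n^2}\sum_{i=1}^n\|r_i\|_{A^{-1}}^2\le p^2G+\frac{4p\kappa}{n}Z\le\frac{p\epsilon U}{\bk}.
\]
Since $\|s\|_A\le\|\xi\|_{A^{-1}}/(1-\epsilon)$, it follows that
\begin{equation}\label{eq:noise}
\bk\,\E\|s\|_A^2\le1.01\,p\epsilon U .
\end{equation}

\emph{Bias.} Cauchy--Schwarz gives $\ip uz\le\sqrt{2Q}\,\|z\|_A$ for every $z$. So $\|u\|_{A^{-1}}^2\le2Q$ and $\|y\|_{A^{-1}}^2\le102\,U$. We have $s=-A^{-1}\xi-A^{-1}(A^+-A)s$, and hence
\begin{align*}
\E\ip ys&\le-p\ip y{A^{-1}g}+\E\bigl[\|A^{-1}y\|_{C_S}\|s\|_{C_S}\bigr]\\
&\le-10pG+2p\sqrt{2QG}+(102\,p\bk U)^{1/2}\bigl(\epsilon\,\E\|s\|_A^2\bigr)^{1/2}\\
&\le-2pG+\tfrac14pQ+11p\epsilon U .
\end{align*}

\emph{Remaining terms.} By Young's inequality, $2|\ip vs|\le\frac1{8n}\sum_{i\in S}\|h_i\|_{A_i}^2+8\|s\|_A^2$. Together with~\eqref{eq:noise}, this bounds the last three terms of~\eqref{eq:drift} by $\frac14pQ+15p\epsilon U$. As $Q\le Z$, we conclude that
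\[
\E[\Psi^+]-\Psi\le-p\bigl(2G+Z/2\bigr)+26p\epsilon(G+4Z)\le-p(G+Z/4).\qedhere
\]
\end{proof}

The next inequality is Lemma 5.1 of~\cite{zclz}. We need it only for Theorem~\ref{th:basin}.

\begin{lemma}[\cite{zclz}]\label{lem:self}
If $\phi$ is convex with $H$-Lipschitz Hessian, then
\[
\|\nabla\phi(w+h)-\nabla\phi(w)-\nabla^2\phi(w)h\|^2\le4H\|h\|\,D_\phi(w+h,w).
\]
\end{lemma}

\begin{proof}
The function $w\mapsto D_\phi(w+h,w)$ is nonnegative. Its gradient is the vector on the left, which equals $\int_0^1(\nabla^2\phi(w+th)-\nabla^2\phi(w))h\,dt$ and is $2H\|h\|$-Lipschitz in $w$. Every nonnegative $L$-smooth function $F$ satisfies $\|\nabla F\|^2\le2LF$.
\end{proof}

For the lower bounds we prescribe the Hessian at the points that the method can visit. Altering a function near query points is a classical device~\cite{ny,as}.

\begin{lemma}\label{lem:real}
Let $q(x)=\frac12\ip{Bx}x$ with $B$ symmetric. Let $X\subset\R^d$ meet every bounded set in finitely many points, and let a symmetric matrix $A(z)$ be given for each $z\in X$. There is a $C^\infty$ function $\psi$ such that $\nabla\psi=\nabla q$ on $X\cup\{0\}$ and $\nabla^2\psi(z)=A(z)$ on $X$. Moreover, every Hessian of $\psi$ is within $\frac12$ of a convex combination of $B$ and one of the $A(z)$. If $X$ is finite, the Hessian of $\psi$ is Lipschitz.
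\end{lemma}

\begin{proof}
If $0\notin X$, add it with $A(0)=B$. Choose disjoint balls with centers $z\in X$ and radii $\rho_z\le1$. Fix a smooth $\chi:\R\to[0,1]$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. For $\epsilon_z\in(0,1]$ let $\chi_z(x)=\chi(\epsilon_z\log(\rho_z/\|x-z\|))$. This function is $1$ near $z$ and has compact support in the ball around $z$. Its $j$th derivative is $\cO(\epsilon_z\|x-z\|^{-j})$ for $j=1,2$. Define
\[
\psi(x)=q(x)+\tfrac12\sum_{z\in X}\chi_z(x)\ip{(A(z)-B)(x-z)}{x-z}.
\]
The sum is locally finite. In the ball around $z$, the Hessian is $B+\chi_z(x)(A(z)-B)+\cO(\epsilon_z\|A(z)-B\|)$, so it suffices to take each $\epsilon_z$ small. If $X$ is finite, then $\psi-q$ has compact support.
\end{proof}

We may therefore specify a formal run of SN by giving gradients and Hessians, and then apply the lemma to the set of all points reachable in that run. By induction, SN on the resulting functions follows the formal run. In each application $x^\star=0$.

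\subsection{Proof of Theorem~\ref{th:global}}

\begin{proof}
We use only that $A_i$ and $B_i$ lie between $\mu I$ and $L_i$. Let $L=\kappa\mu$. Convexity and smoothness give $\|\nabla f_i(x)-\nabla f_i(w_i)\|^2\le2LD_{f_i}(x,w_i)$~\cite[Theorem 2.1.5]{book}. Also $\|A_ih_i\|^2\le L\|h_i\|_{A_i}^2$. Thus $\avein\|r_i\|^2\le4LZ$, and (a) follows from $A\succeq\mu I$. Condition (b) holds with $C_i=L_i$, and (c) holds because $\nabla^2f\preceq\bk\mu I\preceq\bk A$.

By strong convexity, $G\ge\|g\|^2/(\bk\mu)\ge2(f(x)-f(x^\star))/\bk$. Hence $G+Z/4\ge\Psi/(5\bk)$, and Lemma~\ref{lem:step} gives the first claim.

Since $Z\ge\mu\avein\|h_i\|^2$ and $f(x)-f(x^\star)\ge\frac\mu2\|x-x^\star\|^2$, we have
\begin{equation}\label{eq:WPsi}
\cW^k\le2\Psi^k/\mu .
\end{equation}
Let $\bar B_i$ be the average Hessian of $f_i$ on the segment from $x^\star$ to $w_i$. Then $x-x^\star=A^{-1}\avein(A_i-\bar B_i)(w_i-x^\star)$. This gives $\|x-x^\star\|\le(\kappa-1)\sqrt{\cW}$ and $\avein\|h_i\|^2\le\kappa^2\cW$. Consequently $\Psi^0\le\frac{11}2L\kappa^2\cW^0$, which proves the second claim.
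\end{proof}

\subsection{Proof of Theorem~\ref{th:tree}}

The coordinates of our example form a tree. A displacement in one coordinate causes smaller displacements in a constant fraction of its $n$ children. We make the Hessians large in every coordinate that has moved, so the method is slow to correct these displacements, and their squares accumulate.

\begin{proof}
\emph{Step 1: construction.} Set
\[
b=\min\Bigl\{\frac{\bk}{100\log\bk},\sqrt{10^5n}\Bigr\},\qquad a=\frac{10^5n}b,\qquad K=8b\log b,\qquad t_0=\frac{2n}b .
\]
For $c$ small and $C$ large, we have
\begin{equation}\label{eq:par}
b\ge10^5,\quad a\le\min\{n,\kappa/8\},\quad 7+4b+2K\le\bk/2,\quad 2\sqrt{n/10^5}\le t_0\le\ell .
\end{equation}
Index the coordinates by words of length at most $N$ over $\{1,\dots,n\}$, and read the coordinates of longer words as zero. Define
\[
q_i(x)=\tfrac12\|x\|^2+\tfrac12\sum_v\bigl(\sqrt a\,x_{vi}-\sqrt b\,x_v\bigr)^2 .
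\]
At a point $z$, prescribe for $f_i$ the gradient $\nabla q_i(z)$ and a diagonal Hessian. Its entry at the word $u$ is $1$ if $z_u=0$, and is
\[
(\nabla^2q_i)_{uu}+K=1+b+K+a\,\mathbf 1[u\text{ ends with }i]\qquad\text{if }z_u\ne0 .
\]
Start every $w_i$ at the unit vector of the empty word $\emptyset$. Apply Lemma~\ref{lem:real} to the finitely many points reachable in $(N+1)\ell$ steps. If $\Pi_i$ is the projection onto the words ending with $i$, then
\[
\tfrac12I\preceq\nabla^2f_i\preceq L_i\eqdef(\tfrac32+2b+K)I+2a\Pi_i .
\]
Since $\sum_i\Pi_i\preceq I$, the problem is $(\kappa,\bk)$-conditioned by~\eqref{eq:par}.

Write $w_{j,u}$ for coordinate $u$ of $w_j$. For $u=vi$, the update is
\begin{equation}\label{eq:tree}
x_u=\frac{K\sum_jw_{j,u}+\sqrt{ab}\,\bigl(w_{i,v}+\sum_jw_{j,uj}\bigr)}{n+\sum_{j:\,w_{j,u}\ne0}\bigl(b+K+a\,\mathbf 1[j=i]\bigr)} .
\end{equation}
For $u=\emptyset$ the terms involving $i$ are absent. All iterates are therefore nonnegative.

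\emph{Step 2: a good event.} At step $k\ge1$ the method computes $x^k$ and stores it under the drawn index $i_k$. Block $g$ consists of steps $(g-1)\ell+1,\dots,g\ell$. Call a step a \emph{repeat} if its index was drawn in the preceding $2\ell$ steps. Call a block \emph{good} if every interval of $t$ steps inside it contains at most $t/8+t_0/16$ repeats.

Given the past, a step is a repeat with probability at most $1/16$. The number $R$ of repeats in an interval of $t$ steps thus satisfies $\E[e^R]\le e^{t/8}$, conditionally on all earlier steps. By Markov's inequality and a union bound, a block is good, given the earlier blocks, with probability at least $1-n^2e^{-t_0/16}\ge1-e^{-c\sqrt n}$. Fix $g_0\le N$ and assume from now on that blocks $1,\dots,g_0+1$ are good. For $1\le g\le g_0$ this has two consequences.
\begin{itemize}
\item[(i)] An interval of $t\ge t_0$ steps inside blocks $g$ and $g+1$ has at most $t/4$ repeats. It therefore contains at least $t/2$ distinct indices.
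\item[(ii)] Let $J_g$ be the set of indices drawn in block $g$ but in neither adjacent block. Then $|J_g|\ge\ell/2$. Indeed, block $g$ has at least $3\ell/4$ non-repeats, and block $g+1$ has at most $\ell/4$ repeats.
\end{itemize}

\emph{Step 3: displacements persist.} Let $\theta_g=\frac12\bigl(\sqrt{ab}/(11n)\bigr)^g$. We claim that for $0\le g\le g_0$ and every word $u\in J_1\times\dots\times J_g$,
\begin{equation}\label{eq:claim}
x_u^k=0\ \text{ for }1\le k\le(g-1)\ell,\qquad x_u^k\ge\theta_g\ \text{ for $k$ in block }g+1 .
\end{equation}
For $g=0$, at least $n-\ell$ of the starting points remain stored during block $1$. Hence $x_\emptyset^k\ge\frac{K}{1+b+K}(1-\frac\ell n)\ge\frac12$ in that block.

Now let $g\ge1$ and $u=vi$, and assume~\eqref{eq:claim} for $v$. If $g=1$, put $k_0=0$. Otherwise let $k_0$ be the first step of block $g$ at which $i$ is drawn. In the latter case $i$ is not drawn in block $g-1$, so $w_{i,v}=0$ when $x^1,\dots,x^{k_0}$ are computed. In~\eqref{eq:tree}, this is the only term that couples $u$ and its descendants to other coordinates. Hence $x_u^k=0$ for $k\le k_0$, which gives the first part of~\eqref{eq:claim}.

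Index $i$ is not drawn in block $g+1$ either. So $w_{i,v}\ge\theta_{g-1}$ when $x^{k_0+1},\dots,x^{(g+1)\ell}$ are computed. Define
\[
y_t=y_0\,(1+t/t_0)^{-\nu},\qquad y_0=\frac{\sqrt{ab}\,\theta_{g-1}}{4n},\qquad \nu=\frac1{\log b}=\frac{8b}K .
\]
We show by induction on $t\ge0$ that $x_u^{k_0+1+t}\ge y_t$ until the end of block $g+1$. Let $m$ be the number of distinct indices drawn in steps $k_0+1,\dots,k_0+t$. Exactly $m$ stored points are nonzero at $u$. By induction, their values there are at least $y_s$ for $m$ distinct integers $0\le s<t$. Convexity of $t\mapsto y_t$ gives $y_s\ge y_t+\nu y_t\frac{t-s}{t+t_0}$. From~\eqref{eq:tree} and $a\le n$ we obtain
\[
x_u^{k_0+1+t}\ge y_t\,\frac{Km+\dfrac{4bm^2}{t+t_0}+4n}{Km+bm+2n}.
\]
If $t\le t_0$, then $bm\le2n$. If $t>t_0$, then $4m\ge t+t_0$ by (i). In both cases the fraction is at least $1$, which completes the induction on $t$. Finally, $t<2\ell$ gives $1+t/t_0\le b$. So $y_t\ge y_0/e\ge\theta_g$, and~\eqref{eq:claim} follows.

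\emph{Step 4: growth.} By (ii), \eqref{eq:claim} and $\ell\ge n/64$,
\[
\|x^{g_0\ell+1}\|^2\ge\frac14\Bigl(\frac\ell2\cdot\frac{ab}{121n^2}\Bigr)^{g_0}\ge4^{g_0-1}.
\]
The good event has probability at least $(1-e^{-c\sqrt n})^{g_0+1}$. For $C$ large this is at least $2^{-g_0-1}$, which gives the bound in expectation.
\end{proof}

\subsection{Proof of Proposition~\ref{pr:easy}}

\begin{proof}
Start from $w_i^0=1$. At all points reachable in $N$ steps, prescribe first derivative $bx$ and second derivative $a$. The mean $\bar w^k$ of the stored points satisfies $x^{k+1}=(1-b/a)\bar w^k$, so $\E_k[\bar w^{k+1}]=(1-pb/a)\bar w^k$. Hence $\E[\cW^k]\ge(1-pb/a)^{2k}$. Let $K=(\kappa-1)/2\ge\kappa/3$. Take $(a,b)=(K,1)$ for the first claim and $(a,b)=(1,K)$ for the second. Lemma~\ref{lem:real} gives second derivatives in $[\frac12,\frac\kappa2]$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:orders}}

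\begin{proof}
Let $K=2000$, fix a transcendental $\lambda\in(5,6)$, and start from $w_i^0=(1,1)$. Epoch $e\ge1$ stores the iterates $x^{(e-1)n+1},\dots,x^{en}$, and the starting points form epoch $0$. Prescribe the gradient $\lambda x$. Prescribe the Hessian $\mathrm{diag}(K,1)$ in even epochs and $\mathrm{diag}(1,K)$ in odd epochs. The two coordinates then evolve separately, each according to
\begin{equation}\label{eq:scalar}
x=\frac{\sum_j(a_j-\lambda)w_j}{\sum_ja_j},\qquad a_j\in\{1,K\}.
\end{equation}
Fix a coordinate and an epoch, and let $z_t$ be the value of~\eqref{eq:scalar} after $t$ replacements. The epoch stores $z_0,\dots,z_{n-1}$, and $z_n$ begins the next epoch. Put $N_j=n+j(K-1)$ and note that
\[
\sum_{j=1}^n\frac1{N_j}\le\frac{\log K}{K-1}<0.004 .
\]

\emph{An epoch with curvature $1$ overshoots.} Suppose that the old points have curvature $K$ and satisfy $|w_j/y-1|\le0.1$ for some $y\ne0$. By linearity take $y=1$, and let $\delta_t=|z_t-1|$. Subtracting $1$ in~\eqref{eq:scalar} gives
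\[
N_{n-t}\,\delta_t\le(n-t)(0.1K+\lambda)+\lambda t+(\lambda-1)\sum_{s<t}\delta_s .
\]
If $\sum_{s<t}\delta_s\le n/4$, this yields $\delta_t\le0.11+7.25\,n/N_{n-t}$. These bounds sum to less than $n/4$ over $t<n$, so by induction they hold for all $t<n$. Thus $|z_t|\le9$ for $t<n$, and
\[
|z_n|=(\lambda-1)\Bigl|\frac1n\sum_{t<n}z_t\Bigr|\ge3 .
\]
Undoing the scaling, $|z_n|\ge3|y|$ and every stored value is at most $3|z_n|$ in absolute value.

\emph{An epoch with curvature $K$ keeps the overshoot.} Suppose that the old points have curvature $1$ and satisfy $|w_j|\le3|z_0|$. Scale so that $z_0=1$. Replacing an old value $w$ gives
\[
N_{t+1}(z_{t+1}-z_t)=(1-\lambda)(z_t-w).
\]
While $|z_t-1|\le0.1$, the right-hand side is at most $21$ in absolute value. Since $21\cdot0.004<0.1$, induction gives $|z_t/z_0-1|\le0.1$ throughout the epoch.

The conclusion of each case is the hypothesis of the other, whatever the permutations are. The first coordinate begins in the first case with $y=1$. The second begins in the second case with $z_0=1-\lambda$. So throughout epoch $e$, one coordinate is at least $0.9\cdot3^{\lceil e/2\rceil}$ in absolute value. This is the claimed bound for the formal run.

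It remains to check the hypotheses of Lemma~\ref{lem:real} for the set $X$ of all points reachable under all admissible orders. The growth bound shows that $X$ meets bounded sets in finitely many points. By~\eqref{eq:scalar}, each coordinate of $x^k$ is a polynomial in $\lambda$ with rational coefficients. Its degree is exactly $k$, since for $k\ge2$ exactly one stored point was computed at step $k-1$. As $\lambda$ is transcendental, a point of $X$ determines its step number. The prescribed Hessians are therefore consistent. The lemma gives $f_1=\dots=f_n$ with Hessians between $\frac12I$ and $(K+\frac12)I$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:basin}}

\begin{proof}
Rescale the variable and the functions so that $\mu=H=1$. We may assume $n>10^5\gamma^3$. Let $R=\sqrt n/200\ge\gamma$ and $\kappa=\bk=4R$, so that~\eqref{eq:big} holds. Let $\mathcal B$ be the closed ball of radius $R$ around $x^\star$. It contains $w^0$.

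Suppose that $x$ and all $w_i$ lie in $\mathcal B$. Lemma~\ref{lem:self} gives $\|r_i\|^2\le8RD_{f_i}(x,w_i)$, which implies (a). Condition (b) holds with $C_i=2RI$. For the drawn index, $\|s\|\le\|r_i\|/n\le2R^2/n\le R$. So $\nabla^2f\preceq A+3RI\preceq\bk A$ on the segment from $x$ to $x^+$, which gives (c).

Let $\bar B$ be the average Hessian of $f$ between $x^\star$ and $x$. Then $g=\bar B(x-x^\star)$ and $A\preceq\bar B+2RI\preceq\kappa\bar B$. Hence $\kappa G\ge\ip g{x-x^\star}\ge f(x)-f(x^\star)$, and Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:loc}
\E[\Psi^+]\le\Bigl(1-\frac1{9\kappa n}\Bigr)\Psi .
\end{equation}

At $k=0$ we have $\|x-w^0\|\le\gamma$, $m=f(w^0)-Q$ and $f(x)\le m+\gamma^3/6$. By~\eqref{eq:psi},
\[
\Psi^0\le9(f(w^0)-f(x^\star))+\tfrac53\gamma^3\le\tfrac92\gamma^2+\tfrac53\gamma^3\le7\gamma^3 .
\]
Let $\sigma$ be the first $k$ with $x^{k+1}\notin\mathcal B$. Then $\Psi^{\min\{k,\sigma\}}$ is a nonnegative supermartingale, and $\Psi^\sigma\ge\frac92R^2$ if $\sigma<\infty$. Therefore $\Pr(\sigma<\infty)\le7\gamma^3/(\frac92R^2)\le10^5\gamma^3/n$. By~\eqref{eq:loc}, $\E\sum_{k<\sigma}\Psi^k<\infty$. Inequality~\eqref{eq:WPsi} uses only strong convexity, so $\cW^k\to0$ almost surely on $\{\sigma=\infty\}$.
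\end{proof}

\section{Proofs for the cubic method}

\subsection{Two lemmas}

Divide all functions by $M$. Then $M=1$ and the Hessians are $\kappa$-Lipschitz, where in this section $\kappa\ge1$ denotes the original ratio $H/M$. The assumption becomes $n\ge(C\kappa)^{11}$. Constants in $\cO(\cdot)$ are absolute. We fix a small absolute constant $\delta\in(0,1)$ and then take $C$ large.

The function $\omega(h)=\|h\|^3/6$ has $1$-Lipschitz Hessian~\cite[Section 4.2]{book}, and direct computation gives
\begin{equation}\label{eq:cube}
\tfrac12\|h\|I\preceq\nabla^2\omega(h)\preceq\|h\|I,\qquad
\ip{\nabla\omega(h')-\nabla\omega(h)}{h'-h}\ge\tfrac14(\|h\|+\|h'\|)\|h'-h\|^2 .
\end{equation}
Let $\Phi$ be the average regularized model, with minimizer $x$. Put $h_i=x-w_i$, $g=\nabla f(x)$ and $P_q=\avein\|h_i\|^q$. The gradient of a regularized model centered at $w$ differs from $\nabla f_i$ at $y$ by at most $\kappa\|y-w\|^2$. Let $r_i$ be $\nabla f_i(x)$ minus the gradient of its current model at $x$. Then
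\begin{equation}\label{eq:res}
\|r_i\|\le\kappa\|h_i\|^2,\qquad g=\avein r_i,\qquad \|g\|\le\kappa P_2 .
\end{equation}
The cubic terms supply curvature of order $P_1$. This is too little for a one-step analysis when a few distant points dominate $P_3$, so we treat that case separately.

\begin{lemma}\label{lem:A}
If $P_2^3>\delta\kappa^{-4}P_3^2$, then $\E[\cV^+]\le\cV-P_3/(4n)$.
\end{lemma}

\begin{proof}
From $P_2^2\le P_1P_3$ we get $P_1^3\ge\delta^2\kappa^{-8}P_3$. Since $\|h_i\|^3\le nP_3$, this implies $\|h_i\|/n\le P_1/2$ for every $i$.

Let $i$ be the drawn index, $s=x^+-x$ and $\beta=\kappa/n$. We have $\nabla\Phi^+(x)=r_i/n$ and $\nabla\Phi^+(x+s)=0$. By~\eqref{eq:cube} and~\eqref{eq:res}, $\max\{\|s\|,P_1/2\}\,\|s\|\le4\beta\|h_i\|^2$. That is,
\[
\|s\|\le2\sqrt\beta\,\|h_i\|,\qquad P_1\|s\|\le8\beta\|h_i\|^2 .
\]
Let $A=\nabla^2\Phi(x)\succeq\frac12P_1I$, $G=\|g\|_{A^{-1}}^2$ and $\zeta=As+r_i/n$. The Hessian of $\Phi^+$ is $1$-Lipschitz, and $\|\nabla^2\Phi^+(x)-A\|\le2\beta\|h_i\|$. Hence $\|\zeta\|\le2\beta\|h_i\|\|s\|+\frac12\|s\|^2$. It follows that each of
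\begin{equation}\label{eq:small}
\|s\|^3,\qquad P_1\|s\|^2,\qquad \beta\|h_i\|^2\|s\|,\qquad P_1\|\zeta\|,\qquad \|s\|_A^2=\ip{\zeta-r_i/n}{s}
\end{equation}
is $\cO(\beta^{3/2}\|h_i\|^3)$. In particular,
\[
\E s=A^{-1}(\E\zeta-g/n),\qquad
\|\E\zeta\|_{A^{-1}}^2=\cO\Bigl(\frac{\beta^3P_3^2}{P_1^3}\Bigr)=\cO\Bigl(\frac{\kappa^{11}}{\delta^2n^3}\Bigr)P_3 .
\]
Let $u=\frac1n\sum_j\|h_j\|h_j$, so that $\|u\|_{A^{-1}}^2\le2P_2^2/P_1\le2P_3$. Since $\nabla^2f(x)\preceq A+\kappa P_1I$, Taylor's theorem gives
\begin{align*}
f(x^+)&\le f(x)+\ip gs+\tfrac12\|s\|_A^2+\tfrac\kappa2P_1\|s\|^2+\tfrac\kappa6\|s\|^3,\\
P_3^+&\le P_3-\tfrac1n\|h_i\|^3+3\ip us+\tfrac3n\|h_i\|^2\|s\|+3P_1\|s\|^2+\|s\|^3 .
\end{align*}
Taking expectations and using~\eqref{eq:small}, we obtain
\[
n\bigl(\E[\cV^+]-\cV\bigr)\le-P_3-20G+3\sqrt{2P_3G}+\cO\bigl(\delta^{-1}\sqrt{\kappa^{11}/n}\bigr)(G+P_3).
\]
Since $3\sqrt{2P_3G}\le P_3/4+18G$, the right-hand side is at most $-P_3/4$ for large $C$.
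\end{proof}

\begin{lemma}\label{lem:B}
Suppose that $P_2^3\le\delta\kappa^{-4}P_3^2$. Let $T=\lfloor n/(8\kappa)\rfloor$, and let a superscript $(t)$ refer to the state $t$ iterations later. Then $\E[\cV^{(T)}]\le\cV-TP_3/(4n)$, and $\E[P_3^{(t)}]\le2P_3$ for $t\le T$.
\end{lemma}

\begin{proof}
Put $\eta=T/n\in[\frac1{16\kappa},\frac1{8\kappa}]$ and $\Delta=\max_{t\le T}\|x^{(t)}-x\|$. Let $i_1,\dots,i_T$ be the next indices. Set $Y_t=\|h_{i_t}\|^2/n$ and $Y=\sum_{t=1}^TY_t$, where the $h_i$ keep their present values.

Comparing both the old and the new model gradients with $\nabla f_i(x)$ gives $\|\nabla\Phi^{(t)}(x)\|\le\kappa(Y+\eta\Delta^2)$. By~\eqref{eq:cube}, $\frac14\|x^{(t)}-x\|^2\le\|\nabla\Phi^{(t)}(x)\|$. Therefore $\Delta^2\le8\kappa Y$.

The $Y_t$ are independent, $\E Y=\eta P_2$, and $Y^{3/2}\le\sum_tY_t(\sqrt{Y_t}+\sqrt{Y-Y_t})$. Hence $\E Y^{3/2}\le\eta P_3/\sqrt n+(\eta P_2)^{3/2}$. Using the hypothesis, we get
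\begin{equation}\label{eq:block}
\kappa\,\E\bigl[P_2\Delta+\Delta^3\bigr]=\cO\bigl(\kappa P_2^{3/2}+\kappa^{5/2}\eta P_3/\sqrt n\bigr)=\cO\bigl(\sqrt\delta+\sqrt{\kappa^5/n}\bigr)\,\eta P_3 .
\end{equation}
At time $t$, stored point $j$ is within $2\Delta$ of $x^{(t)}$ if it has been replaced, and within $\|h_j\|+\Delta$ otherwise. With convexity of $f$ and~\eqref{eq:res}, this gives
\begin{align*}
P_3^{(t)}&\le\frac1n\sum_{j\notin\{i_1,\dots,i_t\}}\|h_j\|^3+\cO(P_2\Delta+\Delta^3),\\
f(x^{(T)})-f(x)&\le\kappa P_2^{(T)}\Delta=\cO(\kappa)(P_2\Delta+\Delta^3).
\end{align*}
The first term in the first line is at most $P_3$. For $t=T$ its expectation is $(1-\frac1n)^TP_3\le(1-\frac\eta2)P_3$. Both claims now follow from~\eqref{eq:block} for small $\delta$ and large $C$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:cubic}}

\begin{proof}
Split the run into stages. A stage lasts one iteration if its first state satisfies the hypothesis of Lemma~\ref{lem:A}, and $T$ iterations otherwise. Stages begin at stopping times, so the two lemmas apply conditionally on the past. In both cases, the expected decrease of $\cV$ over a stage is at least $\frac1{8n}$ times the expected sum of $P_3$ over its iterations. Since $\cV\ge0$, the expected sum of $P_3$ over the whole run is at most $8n\cV^0$. By~\eqref{eq:res}, $\|g\|^{3/2}\le\kappa^{3/2}P_3$ at every iteration. Undoing the division by $M$ gives the stated bound, and summability gives the almost sure statements.
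\end{proof}

\section{Global rate for generalized linear models}\label{sec:glm}

\begin{proposition}
Let $f_i(x)=\varphi_i(a_i^\top x)$, where $0<\mu\le\varphi_i''\le\rho\mu$ and the vectors $a_i$ span $\R^d$. Suppose that the largest leverage score $\lambda\eqdef\max_ia_i^\top(\sum_ja_ja_j^\top)^{-1}a_i$ is at most $1/(1000\rho^2)$. Then Algorithm~\ref{alg:sn} with $\tau=1$ satisfies $\E_k[\Psi^{k+1}]\le(1-\frac1{5n\rho})\Psi^k$ from arbitrary starting points.
\end{proposition}

\begin{proof}
The method and $\Psi$ are affine invariant, so we may assume $\avein a_ia_i^\top=I$. Then $\max_i\|a_i\|^2=n\lambda\ge1$. Put $L_i=\rho\mu\,a_ia_i^\top$, $\kappa=\rho n\lambda$ and $\bk=\rho$. Then $0\preceq\nabla^2f_i\preceq L_i\preceq\kappa\mu I$ and $\avein L_i=\bk\mu I$, and~\eqref{eq:big} holds. Moreover $A\succeq\mu I$ and $\nabla^2f\succeq\mu I$. These are the only facts used to prove the first claim of Theorem~\ref{th:global}.
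\end{proof}

The number of passes needed to reduce $\E[\Psi^k]$ by a factor $\varepsilon$ is thus $\cO(\rho\log\frac1\varepsilon)$, however ill-conditioned the data matrix is.

\end{document}
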